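# Treating a New Individual in a Heterogeneous MDP: Algorithms and Minimax Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reinforcement learning on heterogeneous data produces one policy for each latent group, but a new individual arrives without a group label. We determine the cost of the missing label in the $K$-heterogeneous Markov decision process of Chen, Song and Jordan. The learner knows the groups only through their values and has a single trajectory of $T$ steps, with no resets. The separation condition in the definition of the model forces a ranking of the groups that is the same for every policy. With effective horizon $H$, this ranking reduces the minimax regret from order $\sqrt{KHT}$ to exactly $\sqrt{HT}\log K$ when $T\ge HK$. We also obtain the exact order for shorter trajectories. On $S$ states, a second algorithm has regret $O(\sqrt{SHT})$ for any number of groups and actions, which is optimal for large $T$. Neither algorithm needs a transition model or a minimum gap between groups.

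## 1 Introduction

A hospital may learn from its records that patients fall into several groups, each with its own best treatment rule. It must then decide how to treat the next patient. Tutoring systems and online services face the same problem. The newcomer has no label, and evidence about the label comes from decisions that affect the newcomer's own outcomes.

Chen, Song and Jordan (2022) model such populations by a *$K$-heterogeneous MDP* ($K$-hetero MDP). Their groups are defined by value functions, so members of one group need not share their dynamics. Their algorithms, ACPE and ACPI, cluster recorded trajectories and estimate a policy and its value for each group. We ask how much is lost when this output is used on someone whose group is unknown.

The standard approach regards the $K$ policies as the arms of a bandit and has regret proportional to $\sqrt K$. Classifying the individual first is not generally possible, since two groups may have arbitrarily close values. For an example of the difficulty, suppose that group $k$ tolerates doses up to $k$. Dose $a$ has mean reward $a/K$ if it is tolerated and zero otherwise, apart from a negligible offset that increases with $k$. A cautious dose says nothing about how much more would be tolerated. A slightly excessive dose loses the whole reward.

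In this paper we show that the model contains enough structure to do much better. Its definition requires different groups to have different values at every policy and state. By continuity, the groups are then ranked in the same way by all policies. Consequently, if the policy of group $j$ earns less than its value for group $j$, the individual belongs neither to $j$ nor to any group above $j$. The resulting rates are as follows, where $H=1/(1-\gamma)$ and $\gamma$ is the discount factor.

| Setting | Regret | Result |
|---|---|---|
| Any state space, $T\ge HK$ | $\Theta(\sqrt{HT}\log K)$ | Theorems 1, 2 |
| $S$ states, any $K$, large $T$ | $\Theta(\sqrt{SHT})$ | Theorems 3, 4 |
| Smooth model of Chen et al. (2022), any $K$ | $O(\sqrt{HT}\log T)$ | Corollary 1 |
| The same, with transition densities bounded below | $O(\sqrt{HT})$ | Theorem 3 |
| No separation, or values withheld, $T\ge HK$ | $\Omega(\sqrt{KHT})$ | Proposition 1 |

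Our contributions are of three kinds. In method, we give two algorithms, Ranked Policy Sampling (RPS) and Ranked Policy Tracking (RPT), which use only one value function per group and the ranking. In theory, we determine the minimax regret up to a universal constant for all $K\ge2$, $\gamma\ge1/2$ and $T\ge H$. The factor $\log K$ cannot be improved to the $\sqrt{\log K}$ usually associated with $K$ hypotheses. In technique, we construct a loss estimate that turns value inequalities into shared feedback, and hard MDPs whose values are ordered under every stationary policy.

### 1.1 Related work

Three lines of research bear on the problem.

**Heterogeneous RL.** Chen et al. (2022), Hu et al. (2022) and Miao et al. (2025) learn policies for individuals whose trajectories are already recorded. Work on latent MDPs (Kwon et al., 2021; F. Chen et al., 2024) includes acting under an unknown label, but specifies each group by a full model. For general discounted MDPs with $S$ states and $M$ actions, the rate of He et al. (2021) is $\tilde O(\sqrt{SMHT})$ in our normalization. Theorem 3 shows that ranked group values remove both $M$ and the logarithms.

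**Latent bandits and policy advice.** With known group models and $\gamma=0$, the problem is a latent bandit (Maillard and Mannor, 2014). Hong et al. (2020) prove regret $O(\sqrt{KT\log T})$ for it. Azar et al. (2013) obtain $\tilde O(\sqrt{KT})$ for choosing among $K$ policies in an average-reward MDP. These are the closest earlier guarantees. At $\gamma=0$, EXP4 gives $O(\sqrt{MT\log K})$ (Auer et al., 2002), but importance weights become exponential in the horizon when applied to rollouts. Global bandits (Atan et al., 2018) have mean rewards that are monotone in one parameter, and require each mean to have a Hölder continuous inverse. The dose example admits no useful bound of that kind. Latent order bandits (Carlsson et al., 2026) order the arms within each group, whereas we order the groups.

**Pricing and online learning.** The dose example is a noisy form of the pricing problem of Kleinberg and Leighton (2003); see A. Liu et al. (2021) for a contextual version. Our main lower bound uses the equal-revenue distribution of auction theory. Tsallis regularization with an exponent near one is taken from Zimmert and Lattimore (2019) and Eldowa et al. (2023). In their feedback-graph problems, playing one arm shows the rewards of others, while we observe only the arm played. RPT combines aspiration levels in the spirit of Gilboa and Schmeidler (1996) with a horizon-dependent bonus in the spirit of Audibert and Bubeck (2009). Corollary 1 uses a bracketing argument familiar from smoothed online learning (Haghtalab et al., 2020).

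### 1.2 Notation and organization

We write $[K]=\{1,\dots,K\}$ and $x^+=\max(x,0)$. Logarithms are natural. The letters $C$ and $c$ without subscripts or arguments denote positive universal constants.

Section 2 sets up the problem and Section 3 describes the algorithms. Section 4 states the guarantees, Section 5 discusses computation and Section 6 concludes. Complete proofs are in the supplementary materials.

## 2 Statistical Framework

### 2.1 Markov decision process

An individual is an MDP with a measurable state space $\mathcal X$, a finite action set $\mathcal A$, a transition kernel $P$ and a discount factor $\gamma\in[0,1)$.

**Assumption 1.** Given $(X_t,A_t)$, the reward $R_t\in[0,1]$ and the next state $X_{t+1}$ are independent of each other and of the past. Their conditional laws do not depend on $t$.

For a stationary policy $\pi$, let
$$V(\pi,x)=\mathbb E^\pi\Big[\sum_{t\ge0}\gamma^tR_t\,\Big|\,X_0=x\Big]\in[0,H].$$
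Let $Q(\pi,x,a)$ be the same expectation with $A_0=a$. The policy class $\Pi$ is either the multinomial logistic class of Chen et al. (2022) or any convex class, such as the class of all stationary policies.

### 2.2 Heterogeneous MDP and the ranking of groups

The following restates Definition 1 of Chen et al. (2022) for infinite-horizon values. We omit the group proportions, which are not needed.

**Definition 1 ($K$-hetero MDP).** A $K$-hetero MDP is a population of MDPs with common $\mathcal X,\mathcal A,\gamma$, divided into $K$ nonempty groups with two properties.

1. *Common values.* For each $\pi\in\Pi$, all members of group $k$ have the same value functions $V^{(k)}(\pi,\cdot)$ and $Q^{(k)}(\pi,\cdot,\cdot)$.
2. *Separation.* If $j\ne k$, then $V^{(j)}(\pi,x)\neq V^{(k)}(\pi,x)$ and $Q^{(j)}(\pi,x,a)\neq Q^{(k)}(\pi,x,a)$ for all $\pi\in\Pi$, $x$ and $a$.

**Lemma 1 (Ranking).** *For each $x$ there is a total order $\preceq_x$ on $[K]$ such that*
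$$j\preceq_x k\quad\Longrightarrow\quad V^{(j)}(\pi,x)\le V^{(k)}(\pi,x)\quad\text{for all }\pi\in\Pi.$$
*If $\mathcal X$ is connected and the functions $V^{(k)}(\pi_0,\cdot)$ are continuous for some $\pi_0\in\Pi$, the order does not depend on $x$.*

**Remark 1.** Separation is thus a substantive assumption: the groups behave like grades of severity. It still allows their optimal policies to differ and their value gaps to be arbitrarily small. The ranking can be read from the group values of any single policy, which is what ACPE estimates.

### 2.3 Regret of a new individual

The learner is given a policy $\pi_j\in\Pi$ for each group, its value $v_j=V^{(j)}(\pi_j,\cdot)$ for that group, and the ranking. An individual from an unknown group $k$ starts in an arbitrary state and is treated for $T\ge H$ steps. In terms of that individual's value functions, the regret is
$$\mathrm{Reg}_T=\mathbb E\sum_{t=0}^{T-1}\big\{V(\pi_k,X_t)-Q(\pi_k,X_t,A_t)\big\}.\tag{1}$$

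An oracle that knows $k$ and follows $\pi_k$ has regret zero. If $\pi_k$ is optimal, (1) is the usual sum of action gaps. By telescoping, (1) differs by at most $H$ from
$$\mathbb E\sum_{t<T}\{(1-\gamma)v_k(X_t)-R_t\},$$
the criterion of S. Liu and Su (2020). In particular, $\mathrm{Reg}_T\le2T$ for every learner. Our upper bounds do not require $\pi_k$ to be optimal.

## 3 Algorithms

### 3.1 Blocks and promises

We divide the trajectory into geometric rollouts, as in Kakade and Langford (2002). After each step, an independent coin ends the current *block* with probability $1-\gamma$. The state is not reset. Let $x_i$ be the first state of block $i$ and let $G_i$ be its last reward. Let $n$ count the blocks that start before time $T$. For the analysis, the last block is allowed to finish.

In each block the learner plays an *arm* $j\in[K]$. If the block starts at $x$, arm $j$ follows the policy $\pi_l$ that maximizes $v_l(x)$ over $l\preceq_xj$. The *promise* of the arm is
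$$c_j(x)=H^{-1}\max_{l\preceq_xj}v_l(x)\in[0,1].$$
Promises are nondecreasing along the ranking. If every policy is optimal for its own group, arm $j$ simply follows $\pi_j$. Write $g_j(x)$ for the unknown mean of the last reward when arm $j$ is played from $x$.

**Lemma 2 (Reduction to blocks).** *For an individual in group $k$,*
$$g_j(x)\ge c_j(x)\quad\text{whenever }j\preceq_xk.\tag{2}$$
*Moreover, $\mathbb En\le\bar n:=2T/H$, and*
$$\mathrm{Reg}_T\le H+H\,\mathbb E\sum_{i\le n}\Big\{\frac{v_k(x_i)}H-G_i\Big\}\le H+H\,\mathbb E\sum_{i\le n}\{c_k(x_i)-G_i\}.\tag{3}$$

### 3.2 Ranked Policy Sampling

RPS keeps a weight on each group. When an arm falls short of its promise, the shortfall is charged to that group and all groups above it. Set
$$\Lambda=2+\log K,\quad \beta=\frac1\Lambda,\quad \tau=\min\{1,\sqrt{\Lambda/\bar n}\},\quad \lambda=\min\{\Lambda,1+\log(1/\tau)\},\quad \eta=\frac{\tau}{6\sqrt\lambda},$$
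and let $\Psi(p)=-\sum_lp_l^{1-\beta}/\{\beta(1-\beta)\}$.

**Algorithm 1 (RPS).** In block $i$, starting at $x=x_i$:

1. Let $p=p^{(i)}$ minimize $\eta\langle p,\sum_{r<i}\hat\ell^{(r)}\rangle+\Psi(p)$ over probability vectors on $[K]$.
2. Draw $J\sim p$, play arm $J$ and observe $G_i$.
3. Put $u_j=\sum_{l\succeq_xj}p_l$ and $\bar u_j=\max(u_j,\tau)$. For each $l\in[K]$, set
$$\hat\ell^{(i)}_l=\frac{\mathbf 1\{J\preceq_xl\}}{\bar u_J}(1-G_i)-o_l,\qquad o_l=c_l(x)+\sum_{j\preceq_xl}\frac{p_j\{1-c_j(x)\}}{\bar u_j}.$$

The conditional mean of this estimate is
$$-c_l(x)+\sum_{j\preceq_xl}\frac{p_j}{\bar u_j}\{c_j(x)-g_j(x)\}.\tag{4}$$
By (2), the true group is credited with at least its promise, whatever the arms above it do.

### 3.3 Ranked Policy Tracking

The second algorithm removes the dependence on $K$ under the following condition.

**Assumption 2.** The state space is partitioned into $S$ known cells, and the ranking is constant on each cell. There are known measures $\nu_s$ and a number $\kappa\ge1$ such that
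$$\nu_s\le P(\,\cdot\mid x,a,\ \text{next state in cell }s)\le\kappa\nu_s$$
whenever the conditioning event has positive probability.

Every MDP with $S$ states satisfies this with singleton cells and $\kappa=1$. It holds with $S=1$ if the ranking is constant and the transition densities are bounded above and away from zero.

In cell $s$, give arm $j$ the *level* $\int c_j\,d\nu_s$, a multiple of its integrated promise. Among arms of equal level, keep only the lowest ranked. Any real number $z$ then specifies a way to play and a promise $c(z,x)$.

- If $z$ lies between two consecutive levels, randomize between the two arms so that the mean level is $z$. Let $c(z,\cdot)$ be the same mixture of their promises.
- If $z$ lies outside the range of levels, play the nearest arm $j$. Let $c(z,\cdot)=c_j+z-\int c_j\,d\nu_s$.

**Algorithm 2 (RPT).** Play arbitrarily in the first block. Assign each later block to the cell containing its first state. Each cell runs its own epochs of $m=1,2,4,\dots$ blocks. Within an epoch, number the blocks $t=1,\dots,m$, set $z_1=1$ and put $b_t=2m^{1/4}t^{-3/4}$. In block $t$, play level $z_t$ and update
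$$z_{t+1}=z_t+\frac{G_t-c(z_t,x_t)}t+b_t-b_{t+1}.\tag{5}$$

For a singleton cell, $c(z,x)=z$. The rule then aims for the average of the past values of $G$ in the epoch, plus a bonus.

## 4 Theory

We first treat arbitrary state spaces, then give bounds that are free of $K$, and finally examine the learner's inputs. Assumption 1 holds throughout. In every lower bound, $\Pi$ consists of all stationary policies and each $\pi_j$ is optimal for group $j$.

### 4.1 Minimax regret with $K$ groups

Define
$$\phi(K,T)=\min\left\{T,\ \sqrt{HT\,\log K\,\log\Big(e+\min\Big\{K,\frac{T}{H\log K}\Big\}\Big)}\right\}.$$
For $T\ge HK$, this is of order $\sqrt{HT}\log K$.

**Theorem 1 (Regret of RPS).** *Let $K\ge2$ and $T\ge H$. For every individual in every $K$-hetero MDP, RPS satisfies $\mathrm{Reg}_T\le C\phi(K,T)$.*

**Theorem 2 (Matching lower bound).** *Let $K\ge2$, $\gamma\ge1/2$ and $T\ge H$. There is a $K$-hetero MDP with finitely many states, at most $2+\log K$ actions, one MDP per group and a state-independent ranking, on which every learner has*
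$$\max_{k}\mathrm{Reg}_T\ge c\,\phi(K,T).$$
*This holds even if the learner knows all $K$ MDPs.*

In the worst case, therefore, full models of the groups improve on their ranked values by only a constant factor.

### 4.2 Regret that does not depend on $K$

**Theorem 3 (Regret of RPT).** *Under Assumption 2, RPT satisfies*
$$\mathrm{Reg}_T\le C\kappa\sqrt{SHT}\qquad\text{for all }T\ge H.$$
*In particular, its regret is at most $C\sqrt{SHT}$ in every $K$-hetero MDP with $S$ states.*

**Theorem 4 (Matching lower bound).** *Let $S\ge3$, $\gamma\ge1/2$ and $T\ge2^{S+5}H$. For $K=2^{\lfloor S/3\rfloor}$, there is a $K$-hetero MDP with at most $S$ states and a state-independent ranking on which every learner has $\max_k\mathrm{Reg}_T\ge c\sqrt{SHT}$.*

An upper bound on the transition densities is enough to remove $K$ at the cost of one logarithm.

**Corollary 1 (Bounded densities).** *Suppose that the ranking is state-independent. Suppose also that $P(\cdot\mid x,a)\le\kappa\mathcal R$ for all $(x,a)$, with known $\kappa$ and a known probability measure $\mathcal R$. Then RPS, run on a suitable subset of the arms, satisfies*
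$$\mathrm{Reg}_T\le C\sqrt{HT}\,\log(e\kappa T/H)$$
*for every $K$.*

Chen et al. (2022) work on $[0,1]^p$ with Hölder rewards and transition densities. These conditions give continuous values and bounded densities. By Lemma 1, Corollary 1 applies to their setting with $\mathcal R$ uniform.

### 4.3 Role of the inputs

The guarantees tolerate estimated values and approximate rankings.

**Corollary 2 (Inexact inputs).** *Run the algorithms with arbitrary orders $\preceq_x$ and functions $\hat v_j:\mathcal X\to[0,H]$ in place of $v_j$. Suppose that, for some $k$ and $\varepsilon\ge0$, the individual satisfies*
$$V(\pi_j,x)\ge\hat v_j(x)\ \text{ whenever }j\preceq_xk,\qquad \hat v_k\ge V(\pi_k,\cdot)-\varepsilon.$$
*Then Theorems 1 and 3 and Corollary 1 hold, without Definition 1, after adding $2\varepsilon T/H$ to their bounds.*

Lower confidence bands for the group values are thus the appropriate input. The next result shows that the gain over $\sqrt K$ needs both separation and the values.

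**Proposition 1.** *Let $K\ge2$, $\gamma\ge1/2$ and $T\ge H$. On three states, every learner has worst-case regret at least $c\min\{T,\sqrt{KHT}\}$ in each of the following cases.*

1. *Separation is dropped from Definition 1, and all $K$ MDPs are known.*
2. *Separation holds, but the learner is given only the policies and the ranking.*

## 5 Computation

The minimizer in RPS has the form $p_l=\{\beta(\eta L_l+\mu)\}^{-1/\beta}$. Here $L_l$ is the cumulative loss estimate and $\mu$ is the unique normalizing constant, found by a one-dimensional monotone search. Once the groups are sorted at $x$, the promises, the $u_j$ and the $o_l$ take $O(K)$ operations. RPT stores one level and two counters per cell and locates its arms by binary search. Neither algorithm solves a planning problem.

## 6 Summary

In a $K$-hetero MDP, the values estimated offline can be used to treat a new individual without recovering the label. For long trajectories, the minimax cost is of order $\sqrt{HT}\log K$ when the number of groups is fixed, and $\sqrt{SHT}$ when the number of states is fixed.

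Some questions remain. The instance in Theorem 2 has a large state space and is not ergodic, and we do not know whether the factor $\log T$ in Corollary 1 can be removed. We have not optimized the dependence on $\kappa$ in Theorem 3. Our results are theoretical, and whether clinical groups are approximately ranked must be checked on data.

# Supplementary materials

## Appendix A. Proofs: Ranking and Blocks

**Proof of Lemma 1.** Any two policies in $\Pi$ are joined by a path $\pi^s$ in $\Pi$ along which every $\pi^s(a\mid x)$ is continuous in $s$. To obtain it, interpolate the policies or their logistic parameters.

The mean reward at time $t$ is the integral of a product of $t+1$ such factors against a fixed finite measure. It is continuous in $s$ by dominated convergence. The discounted series converges uniformly, so $V^{(k)}(\pi^s,x)$ is continuous in $s$.

For $j\ne k$, the difference $V^{(k)}(\pi^s,x)-V^{(j)}(\pi^s,x)$ never vanishes and hence has constant sign. The last assertion follows by the same argument in the variable $x$. ∎

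**Proof of Lemma 2.** Consider a block that follows $\pi$ from $x$. Its length exceeds $r$ with probability $\gamma^r$, so its last reward has mean $V(\pi,x)/H$. If $j\preceq_xk$, arm $j$ follows some $\pi_l$ with $l\preceq_xk$. Lemma 1 gives $V^{(k)}(\pi_l,x)\ge v_l(x)=Hc_j(x)$, which is (2). Also $\mathbb En=1+(T-1)/H\le\bar n$.

Put $\delta_t=v_k(X_t)-R_t-\gamma v_k(X_{t+1})$, so that $\mathrm{Reg}_T=\mathbb E\sum_{t<T}\delta_t$. The sum of $\delta_t$ over the block has conditional mean
$$\sum_{r\ge0}\gamma^r\,\mathbb E^\pi[\delta_r\mid X_0=x]=v_k(x)-V(\pi,x).$$
The event $\{i\le n\}$ is known when block $i$ starts. Hence the sum of $\delta_t$ over the first $n$ blocks has mean $\mathbb E\sum_{i\le n}\{v_k(x_i)-HG_i\}$.

If the last block continues to time $T$, its remaining length is again geometric. That part has conditional mean $v_k(X_T)-V(\pi,X_T)\ge-H$. Removing it gives (3). ∎

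## Appendix B. Proofs: Ranked Policy Sampling

We begin with the standard bound for following the regularized leader, in a form that allows negative losses.

**Lemma 3.** *Suppose $\eta(p^{(i)}_l)^\beta\hat\ell^{(i)}_l\ge-1/3$ for all $i,l$. Then for every $n$ and $k$,*
$$\sum_{i\le n}\big\{\langle p^{(i)},\hat\ell^{(i)}\rangle-\hat\ell^{(i)}_k\big\}\le\frac{4\Lambda}\eta+\eta\sum_{i\le n}\sum_l(p^{(i)}_l)^{1+\beta}(\hat\ell^{(i)}_l)^2.$$

*Proof.* Let $F_i(q)=\eta\langle q,\sum_{r\le i}\hat\ell^{(r)}\rangle+\Psi(q)$, and let $D$ be the Bregman divergence of $\Psi$. The minimizers are interior, so $F_{i-1}(q)=F_{i-1}(p^{(i)})+D(q,p^{(i)})$ on the simplex. Therefore
$$F_i(p^{(i+1)})-F_{i-1}(p^{(i)})=\eta\langle p^{(i)},\hat\ell^{(i)}\rangle-\big\{\eta\langle p^{(i)}-p^{(i+1)},\hat\ell^{(i)}\rangle-D(p^{(i+1)},p^{(i)})\big\}.$$

The expression in braces is a sum over coordinates. For one coordinate with weight $p$, define $\varphi(z)=\sup_{q>0}\{z(p-q)-D(q,p)\}$. If $zp^\beta\ge-1/3$, the maximizer is
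$$q=p(1+\beta zp^\beta)^{-1/\beta}\le3p/2,$$
by Bernoulli's inequality. We have $\varphi(0)=\varphi'(0)=0$. Since $\beta\le1/2$, we also have $\varphi''(z)=q^{1+\beta}\le2p^{1+\beta}$. Thus $\varphi(z)\le p^{1+\beta}z^2$.

Apply this with $z=\eta\hat\ell_l^{(i)}$ and sum over $i$. With $e_k$ the $k$th unit vector, the lemma follows from $F_n(p^{(n+1)})\le F_n(e_k)$ and
$$\Psi(e_k)-\Psi(p^{(1)})=\frac{K^\beta-1}{\beta(1-\beta)}\le4\Lambda.\qquad∎$$

**Lemma 4.** *For every index $k$ that satisfies (2), RPS has*
$$\mathbb E\sum_{i\le n}\{c_k(x_i)-G_i\}\le26\sqrt{\Lambda\lambda\bar n}.$$

*Proof.* The left side is at most $\bar n$ and $\lambda\ge1$, so we may assume $\bar n\ge\Lambda$. Fix a block, condition on the past and on its first state, and suppress $i$ and $x$.

*Step I: bias.* By (2) and (4), $\mathbb E\hat\ell_k\le-c_k$. Multiplying (4) by $p_l$ and summing over $l$ gives
$$\mathbb E\langle p,\hat\ell\rangle=-\sum_jp_jg_j-\sum_jp_j\Big(1-\frac{u_j}{\bar u_j}\Big)(c_j-g_j)\ge-\mathbb EG-\tau,$$
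because the indices with $u_j<\tau$ have total weight below $\tau$. Hence
$$c_k-\mathbb EG\le\mathbb E\{\langle p,\hat\ell\rangle-\hat\ell_k\}+\tau.\tag{6}$$

*Step II: second moment.* The intervals $(u_j-p_j,u_j]$ partition $(0,1]$. Thus $\sum_jp_jF(u_j)\le\int_0^1F$ for every nonincreasing $F$. Taking $F(u)=u^{\beta-1}$ and $F(u)=1/\max(u,\tau)$ gives
$$\sum_j\frac{p_ju_j^\beta}{\bar u_j}\le\lambda.\tag{7}$$

For $j\preceq l$ we have $p_l\le u_j$, so (7) gives $p_l^\beta o_l\le1+\lambda\le2\lambda$. The condition of Lemma 3 follows, because
$$2\eta\lambda\le\tfrac13\tau\sqrt{1+\log(1/\tau)}\le\tfrac13.$$

Next, $\sum_lp_lo_l\le\sum_lp_lc_l+\sum_jp_j(1-c_j)=1$. Each $\hat\ell_l$ is a difference of two nonnegative terms, so its square is at most the sum of their squares. Using (7) again,
$$\mathbb E\sum_lp_l^{1+\beta}\hat\ell_l^{\,2}\le\sum_j\frac{p_ju_j^{1+\beta}}{\bar u_j^2}+2\lambda\sum_lp_lo_l\le3\lambda.\tag{8}$$

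*Step III.* Since $\{i\le n\}$ is known when block $i$ starts, we may sum (6) and (8) over $i\le n$. Lemma 3 then gives the bound
$$\frac{4\Lambda}\eta+(3\eta\lambda+\tau)\bar n\le\big(24+\tfrac12+1\big)\sqrt{\Lambda\lambda\bar n}.\qquad∎$$

**Proof of Theorem 1.** Lemmas 2 and 4 give $\mathrm{Reg}_T\le H+26\sqrt{2HT\Lambda\lambda}$. We have $H\le\sqrt{HT}$, $\Lambda\le4\log K$ and $\lambda\le C\log(e+\min\{K,T/(H\log K)\})$. Combine these with $\mathrm{Reg}_T\le2T$. ∎

**Proof of Corollary 1.** Place the numbers $\int c_j\,d\mathcal R$ in bins of width $\delta=H/(\kappa T)$. Keep the lowest ranked arm in each nonempty bin, and run RPS on these at most $1+1/\delta$ arms.

Let $k'\preceq k$ be the retained arm in the bin of $k$. Condition (2) holds with $k'$ in place of $k$, so Lemma 4 applies to $k'$. The function $c_k-c_{k'}$ is nonnegative and has $\mathcal R$-integral at most $\delta$. Its conditional mean at the start of any block after the first is therefore at most $\kappa\delta$. Replacing $c_k$ by $c_{k'}$ in (3) costs at most $H(1+\kappa\delta\bar n)=3H$. ∎

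## Appendix C. Proofs: Ranked Policy Tracking

**Proof of Theorem 3.** Fix a cell $s$ and an epoch of length $m$. Condition on the epoch starting among the first $n$ blocks, and let $N\le m$ count its blocks among them.

Write $\mathbb E_t$ for expectation given the history before block $t$ of the epoch and the cell of $x_t$, but not $x_t$ itself. This information determines $z_t$ and the event $\{t\le N\}$. The conditional law of $x_t$ lies between $\nu_s$ and $\kappa\nu_s$.

Let $z^*=\int c_k\,d\nu_s\le1$, so that $c(z^*,\cdot)=c_k$ holds $\nu_s$-almost everywhere. Put
$$Z_t=z^*-z_t,\qquad y_t=c(z_t,x_t)-G_t.$$
The construction of $c(z,x)$ gives three facts.

- **(a)** The function $z\mapsto\mathbb E_tc(z,x_t)$ has slopes in $[1,\kappa]$. Hence $\mathbb E_t\{c_k(x_t)-G_t\}\le Z_t+(\kappa-1)Z_t^++\mathbb E_ty_t$.
- **(b)** If $Z_t>0$, only arms ranked at most $k$ are played. Hence $\mathbb E_ty_t\le0$ by (2).
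- **(c)** If $Z_t\le0$, then $y_t\le c(z_t,x_t)\le1-Z_t$.

The update (5) reads
$$Z_{t+1}=Z_t+y_t/t-(b_t-b_{t+1}).\tag{9}$$

*Step I: a pathwise bound on $Z_t$.* Let $\xi_t=y_t-\mathbb E_ty_t$ for $t\le N$, and $\xi_t=0$ afterwards. These are martingale differences with $|\xi_t|\le2$. Define
$$Y_t=\sum_{r\le t}\frac{\xi_r}r,\qquad \Xi=\max_{1\le r\le t\le m}(Y_t-Y_r-b_r/2)^+.$$
Fix $t\le N$ and let $r\le t$ be the last index with $Z_r\le0$. It exists because $Z_1\le0$. By (c) and (9), $Z_{r+1}\le1/r-b_r+b_{r+1}$. By (b), $y_i\le\xi_i$ for $r<i\le t$. Since $1/r\le b_r/2$, we obtain
$$Z_{t+1}\le b_{t+1}+\Xi.\tag{10}$$

*Step II: the mean of $\Xi$.* For each power of two $q\le m$, let $D_q=\max_{t\ge q}|Y_t-Y_q|$. The Burkholder–Davis–Gundy inequality gives
$$\mathbb ED_q^4\le C\Big(\sum_{r>q}r^{-2}\Big)^2\le Cq^{-2}.$$
Group the indices $r$ into the ranges $[q,2q)$, and use $(x-a)^+\le x^4/a^3$ for $x\ge0$, $a>0$. Then
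$$\mathbb E\Xi\le\sum_q\mathbb E(2D_q-b_{2q}/2)^+\le C\sum_q\frac{q^{1/4}}{m^{3/4}}\le\frac C{\sqrt m}.$$

*Step III: regret in one epoch.* By (9),
$$Z_t+y_t=tZ_{t+1}-(t-1)Z_t+t(b_t-b_{t+1}).$$
Summing and using (10),
$$\sum_{t\le N}(Z_t+y_t)=N(Z_{N+1}-b_{N+1})+\sum_{t\le N}b_t\le m\Xi+8\sqrt m.$$
By (10), the same bound holds for $\sum_{t\le N}Z_t^+$. Fact (a) and Step II now give
$$\mathbb E\sum_{t\le N}\{c_k(x_t)-G_t\}\le C\kappa\sqrt m.$$

*Step IV: summation.* Let $n_s$ count the blocks assigned to cell $s$ among the first $n$. Its epoch of length $m$ starts exactly when $n_s\ge m$. The sum of $\sqrt m$ over these epochs is at most $4\sqrt{n_s}$, and $\sum_s\sqrt{n_s}\le\sqrt{Sn}$. Including the first block and using Jensen's inequality,
$$\mathbb E\sum_{i\le n}\{c_k(x_i)-G_i\}\le1+C\kappa\sqrt{S\bar n}.$$
Lemma 2 completes the proof. ∎

**Proof of Corollary 2.** The promises $\hat c_j$ built from the $\hat v_j$ are monotone and satisfy (2). These are the only consequences of Definition 1 used above to bound $\mathbb E\sum_i\{c_k(x_i)-G_i\}$. The first inequality in (3) holds for any MDP, with $v_k=V(\pi_k,\cdot)$. Since $v_k/H\le\hat c_k+\varepsilon/H$, the extra cost is at most $\varepsilon\bar n$. ∎

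## Appendix D. Proofs: Lower Bounds

Call $K$ MDPs *weakly ordered* if $V^{(k)}(\pi,x)$ and $Q^{(k)}(\pi,x,a)$ are nondecreasing in $k$ for every stationary $\pi$ and all $x,a$. It suffices to prove Theorems 2 and 4 for weakly ordered families.

To see this, replace each reward in MDP $k$ by $k/K$, independently with probability $\alpha>0$. The values become $(1-\alpha)V^{(k)}+\alpha Hk/K$, and likewise for $Q^{(k)}$, so separation holds. Optimal policies are unchanged and action gaps are multiplied by $1-\alpha$. For any learner, the first $T$ steps can be coupled to agree with probability at least $1-\alpha T$. The regret therefore changes by at most $2\alpha HT^2$, which is negligible for small $\alpha$.

### D.1 Proof of Theorem 4

*Construction.* Let $s=\lfloor S/3\rfloor$, $m=\lfloor T/(32Hs)\rfloor\ge4^s$ and $\epsilon=1/(7\sqrt m)$. Groups $k$ and actions $a$ range over $\{0,\dots,2^s-1\}$. Let $k_i=\lfloor k/2^{s-i}\rfloor$, the number formed by the first $i$ binary digits of $k$.

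Each phase $i\in[s]$ has a decision state $(i,\star)$ and payout states $(i,0)$ and $(i,1)$. The process starts at $(1,\star)$.

- At $(i,\star)$ the reward is zero. Action $a$ leads to $(i,1)$ with probability
$$f_k(i,a)=\tfrac12+\epsilon\min\{a,\,2k_i-a\}\in[\tfrac14,\tfrac34],$$
and to $(i,0)$ otherwise.
- At $(i,y)$ the reward is $y$ and actions have no effect. The process stays with probability $\gamma$. On leaving, it moves to $(\min\{i+1,s\},\star)$ with probability $1/(4m)$ and to $(i,\star)$ otherwise.

The schedule of decision times and phases is independent of the group and the actions. All values of a stationary policy are therefore affine in the numbers $f_k(i,a)$, with nonnegative coefficients that do not depend on $k$. Since $f_k$ is nondecreasing in $k$, the family is weakly ordered.

The values of $(i,1)$ and $(i,0)$ differ by $1/(1-\gamma^2)$. So the gap of action $a$ at $(i,\star)$ is
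$$\frac\gamma{1-\gamma^2}\Big\{\max_{a'}f_k(i,a')-f_k(i,a)\Big\},\qquad\text{where }\ \frac\gamma{1-\gamma^2}\ge\frac H3.\tag{11}$$
It is at least $H\epsilon/3$ when $a\ne k_i$.

*Regret.* Phase $i$ contains at least $m$ decisions with probability at least $3/4$. Consecutive decisions are $1+H\le2H$ steps apart on average. The time until phase $i$ ends or reaches its $m$th decision thus has mean at most $8Hms\le T/4$. By Markov's inequality, phase $i$ has $m$ decisions before time $T$ with probability at least $1/2$.

Draw $k$ uniformly. Condition on such a schedule, on $k_{i-1}$ and on the history before phase $i$. The two possible values of $k_i$ are equally likely, and their success probabilities differ by at most $2\epsilon$. The Kullback–Leibler divergence over $m$ decisions is at most $m(2\epsilon)^2/(3/16)<1/2$. By Pinsker's inequality, each of these decisions differs from $k_i$ with probability at least $1/4$.

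All gaps are nonnegative, so the average regret is at least
$$s\cdot\frac12\cdot\frac m4\cdot\frac{H\epsilon}3=\frac{Hs\sqrt m}{168}\ge c\sqrt{SHT}.\qquad∎$$

### D.2 Proof of Theorem 2

If $K<4^{10}$, it suffices to obtain $c\sqrt{HT}$. Use the two groups of Section D.1 with $s=1$, adding copies of the upper group. Theorem 4 covers $T\ge256H$. For smaller $T$, take $\epsilon=1/8$. The decision at time zero alone then costs at least $H/48$ on average.

Now let $K\ge4^{10}$. Put
$$B=1+\lceil2H\rceil\le3H,\qquad N=\lceil T/B\rceil,\qquad \rho=\gamma^B,\qquad W=\sum_{r=1}^{B-1}\gamma^r=(\gamma-\rho)H.$$
Since $\gamma^{2H}\le e^{-2}<1/7$, we have $\rho\le1/7$, $W\ge6\rho H$ and $W\ge3H/7$. Choose an integer $L\ge1$ and a number $d>0$ with
$$4^{8L}\le K,\qquad d\le4^{-L-1},\qquad d^2\le\frac{\log K}{36LN}.\tag{12}$$
The actions are $0,\dots,L$. Put $d_0=0$ and $d_l=4^ld\le1/4$ for $l\in[L]$.

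The state will record the posterior distribution of the group. Action $l$ is a bet of size $d_l$ that the group lies in the top $4^{-l}$ of that posterior. Each of the $L$ bets is worth about $d$ to an oracle, while each sells information to the learner at a price of order $1/d$.

*Step I: construction.* There are $N$ rounds of $B$ steps. A decision state is a history $h$ of fewer than $N$ action–outcome pairs, and the process starts at the empty history. At $h$, the reward is $1/2$. In group $k$, action $a$ produces an outcome $y\in\{0,1\}$ with mean $f_k(h,a)$.

The process then passes through $B-1$ states in which actions have no effect. Each gives the same reward, called the *payout*. It then reaches the extended history $hay$. Histories of length $N$ are absorbing, with reward $1/2$.

We define $f_k(h,\cdot)$ and a probability vector $p=p^h$ on $[K]$ recursively. Initially $p$ is uniform. It is updated by Bayes' rule, and left unchanged after an outcome of predictive probability zero. Let $u_j=\sum_{k\ge j}p_k$ and $u_{K+1}=0$. Histories are of three types.

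- **Closed.** An earlier round was a probe, as defined below, with outcome $1$. Then $f_k(h,a)=1/2$ and the payout is $y$.
- **Regular.** The history is not closed, and for each $l\in[L]$ there is an index $j_l$ with $4^{-l}/2\le u_{j_l}\le4^{-l}$. Fix such indices. The payout is $y$, and
$$f_k(h,0)=\tfrac12,\qquad f_k(h,l)=\begin{cases}\frac12+d_l,&k\ge j_l,\\[2pt] \frac12-d_l,&k<j_l.\end{cases}$$
- **Probe.** The history is neither closed nor regular. Take the least $l$ for which $j_l$ does not exist, and let $j$ be the largest index with $u_j>4^{-l}$. Then $u_{j+1}<4^{-l}/2$, so
$$u_j>4^{-L},\qquad p_j>u_j/2.\tag{13}$$
For every action, set $f_k(h,a)=\mathbf 1\{k\ge j\}$. The payout is $(1+y)/2$.

*Step II: the family is weakly ordered.* Let bars denote values minus $H/2$, and let $r(h,y)$ be the payout. For any stationary $\pi$,
$$\bar Q^{(k)}(\pi,h,a)=\mathbb E_{y\sim\mathrm{Ber}(f_k(h,a))}\Big[W\{r(h,y)-\tfrac12\}+\rho\bar V^{(k)}(\pi,hay)\Big].\tag{14}$$
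The bracket at $y=1$ exceeds the bracket at $y=0$ by at least $W/2-\rho H\ge0$. Also $f_k(h,a)$ is nondecreasing in $k$. Backward induction on the length of $h$ shows that $\bar Q^{(k)}$ and $\bar V^{(k)}$ are nondecreasing in $k$ at decision states. Payout states inherit this property.

*Step III: regret.* Draw $k$ uniformly. Let $h_i$ and $a_i$ be the history and action in round $i=0,\dots,N-1$. All these decisions occur before time $T$. Given everything the learner has seen and its choice $a_i$, the law of $k$ is $p^{h_i}$.

Let $w_k(h,a)$ be the mean payout minus $1/2$, and let $\bar V^*_k$ be the centered optimal value. Always playing $0$ shows that $\bar V_k^*(h)\ge0$ at every history. By (14),
$$\bar V_k^*(h)\ge W\max_aw_k(h,a).$$
Since $\bar V^*_k(h_N)=0$, the average regret $\overline{\mathrm{Reg}}$ satisfies
$$\begin{aligned}\overline{\mathrm{Reg}}&=\mathbb E\sum_{i<N}\big\{\bar V_k^*(h_i)-Ww_k(h_i,a_i)-\rho\bar V_k^*(h_{i+1})\big\}\\&\ge W\,\mathbb E\sum_{i<N}\big\{(1-\rho)\max_aw_k(h_i,a)-w_k(h_i,a_i)\big\}.\end{aligned}$$

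At a regular history, with the convention $u_{j_{L+1}}=0$, the posterior mean of $\max_aw_k(h,a)$ is
$$\sum_{l=1}^L(u_{j_l}-u_{j_{l+1}})d_l\ge Ld/4.$$
The posterior mean of $w_k(h,l)$ is $(2u_{j_l}-1)d_l\le-d_l/2$. A probe contributes $-\rho u_j/2\ge-u_j/14$ to the sum, and a closed round contributes zero.

Define
$$\mathcal C=\mathbb E\sum_{i:\,h_i\text{ regular}}d_{a_i},\qquad \zeta=\mathbb E\sum_{i:\,h_i\text{ probe}}u_j.$$
A probe closes the history with conditional probability $u_j$, and this happens at most once. Hence $\zeta=\Pr(h_N\text{ is closed})$. The expected number of closed rounds is at most $N\zeta$. By (13), the expected number of probes is at most $4^L\zeta$. Since $(1-\rho)/4\ge1/5$,
$$\frac{\overline{\mathrm{Reg}}}W\ge\frac{Ld}5\big(N-N\zeta-4^L\zeta\big)+\frac{\mathcal C}2-\frac\zeta{14}.\tag{15}$$

*Step IV: closing the history is expensive.* Let $\Phi(p)=\sum_kp_k\log(Kp_k)\ge0$, which is initially zero. Its expected increase in a round is the conditional mutual information between $k$ and $y$. This is zero in closed rounds and under action $0$ in regular rounds.

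Mutual information is at most the average divergence from any fixed law. Under action $l$ in a regular round it is therefore at most
$$u_{j_l}\,\mathrm{KL}\big(\mathrm{Ber}(\tfrac12+d_l)\,\|\,\mathrm{Ber}(\tfrac12-d_l)\big)=2u_{j_l}d_l\log\frac{1+2d_l}{1-2d_l}\le9u_{j_l}d_l^2\le9d\,d_l.$$
In a probe it is the binary entropy of $u_j$, which is at most $u_j\log(e/u_j)\le u_j(1+L\log4)$.

If $h_N$ is closed, (13) shows that $p^{h_N}$ has an atom larger than $1/2$. Its entropy is then at most $\log2+\frac12\log K$. Consequently,
$$\zeta\big(\tfrac12\log K-\log2\big)\le\mathbb E\Phi(p^{h_N})\le9d\,\mathcal C+\zeta(1+L\log4).$$
Both $L\log4$ and $1+\log2$ are at most $\frac18\log K$. Hence $\mathcal C\ge\zeta\log K/(36d)$. Substituting in (15) and using $4^Ld\le1/4$,
$$\frac{\overline{\mathrm{Reg}}}W\ge\frac{LdN}5+\zeta\Big(\frac{\log K}{72d}-\frac{LdN}5-\frac L{20}-\frac1{14}\Big).$$
By (12), $LdN/5\le\log K/(144d)$. Also $\log K/(144d)\ge(\log K)/9\ge L$. The expression multiplying $\zeta$ is thus nonnegative, and
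$$\overline{\mathrm{Reg}}\ge WLdN/5.$$

*Step V: choice of parameters.* Let $\sigma=N/\log K$. If $\sigma\le16$, take $L=1$ and $d=1/24$. Then (12) holds and $\overline{\mathrm{Reg}}\ge WN/120\ge T/840$.

If $\sigma>16$, take
$$L=\Big\lfloor\min\big\{\tfrac18\log_4K,\ \tfrac12\log_4\sigma\big\}\Big\rfloor\ge1,\qquad d=\frac1{6\sqrt{L\sigma}}.$$
Again (12) holds, and $\overline{\mathrm{Reg}}\ge\frac W{30}\sqrt{NL\log K}$. Finally, $W\ge3H/7$, $N\ge T/(3H)$ and $L\ge c\log(e+\min\{K,T/(H\log K)\})$. In both cases, $\overline{\mathrm{Reg}}\ge c\,\phi(K,T)$. ∎

### D.3 Proof of Proposition 1

Use the three states of Section D.1 with $s=1$. Take groups and actions in $[K]$, and let
$$f_k(a)=\tfrac12+\epsilon\mathbf 1\{a=k\},\qquad m=\lceil T/(4H)\rceil,\qquad \epsilon=\tfrac14\min\{1,\sqrt{K/m}\}.$$
By Markov's inequality, at least $m$ decisions occur before time $T$ with probability at least $1/2$.

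Given the schedule, the learner faces a $K$-armed Bernoulli bandit. Auer et al. (2002, proof of Theorem 5.1) show that, for these means and a uniform $k$, every strategy has expected sum of gaps at least $c\min\{m,\sqrt{Km}\}$ over $m$ pulls. Together with (11), this proves the first assertion.

For the second assertion, place the same individual in a population chosen to depend on $k$. Keep $f_k$, and for $j\ne k$ set
$$f_j(a)=\tfrac34\mathbf 1\{j>k\}+\frac{2j+\mathbf 1\{a=j\}}{16K}.$$
For every action, these probabilities increase strictly with $j$, so separation holds. Whatever $k$ is, the ranking is $1\prec\dots\prec K$ and the optimal policy of group $j$ always plays $j$. The learner's input therefore carries no information about $k$, and the same bound applies. ∎
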